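\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}

\title[Mesoscopic linear eigenvalue statistics of $XX^*$]{Mesoscopic linear eigenvalue statistics of $XX^*$ for Gaussian non-symmetric Toeplitz and Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times p$ non-symmetric Toeplitz matrix, or a Hankel matrix, with independent real or complex Gaussian inputs, and let $p/n\to\lambda\in(0,\infty)$. We show that the limiting spectral distribution of $XX^*$ has a continuous density on $(0,\infty)$, and we prove a local law there down to the scale $(\log n)^4/n$. At every point where the density is positive, we prove a central limit theorem on all scales $\eta$ between $(\log n)^C/n$ and $(\log n)^{-C}$. It covers eigenvalue counts and, more generally, compactly supported test functions of bounded variation with non-zero integral. The variance is $n\eta$ up to powers of $\log n$. This is the order for independent points, far above that for Wishart matrices. The main step is the lower bound on the variance, which we derive from the bounded displacement rank of $X$.
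\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of a Hermitian random matrix. The linear eigenvalue statistic with test function $f$, location $x_0$ and scale $\eta$ is
\begin{equation}\label{eq:LES}
\mathcal A_n(f)=\sum_{i=1}^n f\Big(\frac{\lambda_i-x_0}{\eta}\Big).
\end{equation}
It is called global if $\eta=1$ and mesoscopic if $1/n\ll\eta\ll1$. Both regimes are well understood for matrices with independent entries. Bai and Silverstein \cite{BS} proved a global central limit theorem (CLT) for sample covariance matrices. Mesoscopic CLTs were proved for Wigner matrices by He and Knowles \cite{HK}, and for sample covariance matrices by Li, Schnelli and Xu \cite{LSX}. These spectra are rigid. Smooth statistics fluctuate on the scale $1$, and eigenvalue counts of complex Wishart matrices have logarithmic variance \cite{Su}.

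For Toeplitz matrices, global CLTs are due to Chatterjee \cite{Ch} and to Liu, Sun and Wang \cite{LSW}. Sen and Vir\'ag \cite{SV1} showed that the limiting spectral distribution in the square symmetric case has a bounded density. On small scales, the numerical and heuristic work of Bogomolny \cite{Bo} and of Bogomolny and Giraud \cite{BG} predicts that Toeplitz and Hankel spectra are not rigid. In their picture the variance of an eigenvalue count is proportional to its mean.

For rectangular Toeplitz and Hankel matrices $X$, the limiting spectral distribution of $XX^*$ was obtained by Bose, Gangopadhyay and Sen \cite{BGS}. The extreme singular values are studied in \cite{OK,On}. The closest work to ours is that of Kiran Kumar, Maurya and Saha \cite{KMS}, who proved the global CLT for $XX^*$ with polynomial test functions. Their trace expansion does not reach shrinking intervals, and we know of no published mesoscopic CLT for these matrices. Here we prove one for Gaussian inputs, down to a power of $\log n$ times the eigenvalue spacing.

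\vskip3pt
\noindent\textbf{Toeplitz matrix:} We consider the non-symmetric Toeplitz matrix
\[
X=n^{-1/2}\,(a_{i-k})_{1\le i\le n,\ 1\le k\le p}.
\]
From now on, $\lambda_1,\dots,\lambda_n$ in \eqref{eq:LES} are the eigenvalues of $XX^*$.

\vskip3pt
\noindent\textbf{Assumption I.} The inputs $\{a_m\}_{m\in\Z}$ are independent centred Gaussian variables with $\E|a_m|^2=1$. They are all real (the \emph{real case}) or all circularly symmetric (the \emph{complex case}). Also, $p=p(n)$ and $p/n\to\lambda\in(0,\infty)$.
\vskip3pt

In the real case, the expected spectral distribution of $XX^*$ converges weakly to a probability measure $\mu_\lambda$ \cite{BGS}. This is the only result on random matrices that we use. Our first theorem is a local law.

\begin{theorem}\label{thm:local}
Under Assumption I, the restriction of $\mu_\lambda$ to $(0,\infty)$ has a continuous density $\rho_\lambda$. Let $x_0>0$, and let $f$ be a real, compactly supported function of bounded variation. If $\eta\to0$ and $n\eta\ge(\log n)^4$, then
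\[
\E\mathcal A_n(f)=n\eta\Big(\rho_\lambda(x_0)\int f+o(1)\Big),\qquad
\Var\mathcal A_n(f)=O\big(n\eta\log^2n\big).
\]
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:CLT}
Suppose Assumption I holds. Let $x_0>0$ satisfy $\rho_\lambda(x_0)>0$, and let $f$ be a real, compactly supported function of bounded variation with $\int f\ne0$. There is a constant $C_0$, independent of $n$ and $\eta$, such that the following holds whenever
\begin{equation}\label{eq:range}
(\log n)^{C_0}/n\le\eta\le(\log n)^{-C_0}.
\end{equation}
For all large $n$,
\begin{equation}\label{eq:lower}
\Var\mathcal A_n(f)\ge n\eta\,(\log n)^{-C_0},
\end{equation}
and as $n\to\infty$,
\[
\frac{\mathcal A_n(f)-\E\mathcal A_n(f)}{\sqrt{\Var\mathcal A_n(f)}}\stackrel{d}{\rightarrow}N(0,1).
\]
The variance in the real case is asymptotically twice the variance in the complex case.
\end{theorem}

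\begin{remark}
For $f=\one_{[0,1]}$, the statistic counts the eigenvalues in $[x_0,x_0+\eta]$. If $\eta=n^{-\alpha}$ with $0<\alpha<1$, its variance is $n^{1-\alpha+o(1)}$. So rigidity fails on every such scale and for every aspect ratio. The points $x_0$ allowed in Theorem \ref{thm:CLT} form an open set which carries all the mass of $\mu_\lambda$ on $(0,\infty)$.
\end{remark}

\begin{remark}
We determine the variance only up to logarithmic factors. We do not treat non-Gaussian inputs, or the symmetric and Hermitian rectangular matrices of \cite{KMS}. Our lower bound uses the fact that the Fourier coefficients of the inputs are independent complex variables.
\end{remark}

\noindent\textbf{Hankel matrix:} Reversing the rows of $n^{-1/2}(a_{i+k-1})_{i\le n,\,k\le p}$ gives a matrix with the law of $X$. Hence both theorems hold for $n\times p$ Hankel matrices. The square case gives, up to logarithms, the lower bound predicted in \cite{BG}.

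\begin{corollary}\label{cor:Hankel}
Let the $a_m$ be independent real standard Gaussian variables, and let $x_0>0$ satisfy $\rho_1(x_0^2)>0$. There is a constant $C_0$ such that, for large $n$ and $\eta$ as in \eqref{eq:range}, the number of eigenvalues of $n^{-1/2}(a_{i+k-1})_{i,k=1}^n$ in $[x_0,x_0+\eta]$ has variance at least $n\eta(\log n)^{-C_0}$.
\end{corollary}

In Fourier space, $\mathcal A_n(f)$ is close to a sum of independent variables, so the CLT follows from \eqref{eq:lower}. We prove \eqref{eq:lower} by contradiction. The resolvent is a rational function of bounded degree in each Fourier coefficient. Because of this, a small variance forces the mixed derivatives of the log-determinant to be small in $\ell^1$. These derivatives are sums over cycles of products of resolvent entries, so the weighted graph of the resolvent is nearly acyclic. An acyclic matrix of bounded displacement rank has no long paths. On the other hand, a positive density of eigenvalues produces long paths.

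Section \ref{sec:prelim} collects the tools. Section \ref{sec:complex} proves the local law and the lower bound in the complex case. Section \ref{sec:fluct} completes the proofs of the results stated above.

\section{Preliminaries}\label{sec:prelim}

Throughout, $L=\log n$ and $N=n+p$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\HS}$ for the trace and Hilbert--Schmidt norms.

We use the circulant embedding, as in \cite{SV2,OK}. Put $\omega=e^{2\pi\ii/N}$ and
\[
\xi_j=N^{-1/2}\sum_{m=-p}^{n-1}a_m\omega^{-jm},\qquad j\in\Z_N.
\]
In the complex case the $\xi_j$ are independent standard complex Gaussians. In the real case this holds for $0<j<N/2$, and $\xi_{-j}=\bar\xi_j$. Let $U_q=N^{-1/2}(\omega^{ij})_{1\le i\le q,\,j\in\Z_N}$ and $Q_q=U_q^*U_q$. Then $Q_q$ is a circulant projection, and $\sqrt{n/N}\,X=U_n\diag(\xi)U_p^*$. Hence the non-zero eigenvalues of $XX^*$ are $(N/n)s_i^2$, where the $s_i$ are the non-zero singular values of $T=Q_n\diag(\xi)Q_p$. Define
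\[
Q=\begin{pmatrix}Q_n&0\\0&Q_p\end{pmatrix},\quad
D=\begin{pmatrix}0&\diag(\xi)\\ \diag(\bar\xi)&0\end{pmatrix},\quad
H=QDQ=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}.
\]
For $B\subset\Z_N$, let $P_B$ be the projection onto the coordinates in $B$, in both copies of $\mathbb C^N$. Let $H_B=QP_BDQ$, which is $H$ with $\xi_j$ set to zero outside $B$. For $z=x+\ii y$ with $y>0$, put
\[
G=(H-z)^{-1},\qquad G_B=(H_B-z)^{-1},\qquad \Gamma=\operatorname{Im}G=yGG^*.
\]
The matrix $Q$ commutes with $H$, and $H$ vanishes on the kernel of $Q$. So the off-diagonal blocks of any function of $H$ are unchanged on multiplication by $Q$.

Fix a compact interval $\mathcal K\subset(0,\infty)$. Constants may depend on $\mathcal K$. We call $\varphi$ \emph{admissible} if it is supported in $\mathcal K$ and its total variation is at most a fixed constant. We write
\[
\Phi=\Phi(\varphi)=\Tr\varphi(H),\qquad \Phi_B=\Phi_B(\varphi)=\Tr\varphi(H_B).
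\]
A partition of $\Z_N$ into arcs \emph{of size $r$} is one whose arcs have between $r$ and $3r$ points. Lemmas \ref{lem:Wegner}--\ref{lem:var} remain true, with the same proofs, when each $\xi_j$ is multiplied by a deterministic number in $[0,2]$.

\subsection{Eigenvalue counts}
The first lemma is a Wegner estimate \cite{We}. The use of dilations for perturbations of indefinite sign follows \cite{HiKl}, and the iteration for higher moments follows \cite{CGK}. Put $\vartheta_j=\Tr H_{\{j\}}\Gamma$.

\begin{lemma}\label{lem:Wegner}
For every interval $I\subset\mathcal K$, we have $\E\Phi_B(\one_I)\le C|B||I|$. In the complex case, we also have
\[
\E\big[|\vartheta_j|\,\big|\,(\xi_k)_{k\ne j}\big]\le C,\qquad
\|\Phi_B(\one_I)\|_q\le C_q(1+|B||I|).
\]
\end{lemma}

\begin{proof}
In the complex case, fix everything except $r=|\xi_j|$. Then $\det(H-z)$ is a polynomial in $r$ of degree at most $2$ with no real zeros. Its argument therefore has total variation at most $2\pi$. We have $\vartheta_j=r\,\partial_r\arg\det(H-z)$, and $r$ times the density of $r$ is bounded. This proves the bound on $\vartheta_j$. In the real case, the same argument with degree $4$ bounds the mean of $|\sum_{k\in\{j,-j\}}\vartheta_k|$.

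Now set $\xi_j=0$ outside $B$, and let $I=[x-y,x+y]$ and $\mathcal N=\Phi_B(\one_I)$. Then
\[
\sum_{j\in B}\vartheta_j=\Tr H\Gamma=\sum_i\frac{4s_i^2xy}{|s_i-z|^2|s_i+z|^2}\ge\frac{c\,\mathcal N}{y}.
\]
This gives the bound on $\E\mathcal N$. In the complex case, let $\mathcal N_j$ be the value of $\mathcal N$ at $\xi_j=0$. By interlacing, $|\mathcal N-\mathcal N_j|\le2$. Hence for integers $q\ge2$,
\[
\E\mathcal N^q\le Cy\sum_{j\in B}\E\big[|\vartheta_j|(\mathcal N_j+2)^{q-1}\big]\le Cy|B|\,\E(\mathcal N+4)^{q-1}.
\]
Induction on $q$ completes the proof.
\end{proof}

\subsection{Additivity over arcs}
The next lemma records the displacement structure \cite{KKM}, together with a multipole expansion of the kind used in \cite{EMT}. Let $\Omega$ be multiplication by $\omega^j$.

\begin{lemma}\label{lem:comm}
The commutator $[\Omega,G]$ has rank at most $8$. For an arc $B$, we can write $[Q,P_B]=\sum_{k\ge0}K_k$, where $K_k$ is a sum of at most $C\log(2|B|)$ deterministic rank-one matrices of norm at most $C2^{-k}$.
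\end{lemma}

\begin{proof}
For all $j,l$ we have
\[
(\omega^l-\omega^j)Q_q(j,l)=N^{-1}\omega^l\big(\omega^{q(l-j)}-1\big).
\]
So $[\Omega,Q]$ has rank at most $4$, and $[\Omega,H]$ has rank at most $8$. The same bound holds for $[\Omega,G]=-G[\Omega,H]G$.

By the same formula, it suffices to expand the matrix $N^{-1}(\omega^j-\omega^l)^{-1}$ with $j\notin B$ and $l\in B$. Split $B$ into $O(\log(2|B|))$ arcs $J$, each of which is a single point or lies at distance at least $4|J|$ from $B^c$. Fix $l_0\in J$. For $l\in J$,
\[
\frac1{N(\omega^j-\omega^l)}=\sum_{k\ge0}\frac{(\omega^l-\omega^{l_0})^k}{N(\omega^j-\omega^{l_0})^{k+1}},
\]
and the ratio of the series is at most $1/2$ in modulus. The $k$th term has rank at most one and Hilbert--Schmidt norm at most $C2^{-k}$.
\end{proof}

For a deterministic unit vector $v$, the variable $\|Dv\|$ has moments bounded uniformly in $N$. Therefore $R_B:=P_BH-H_B=[P_B,Q]DQ$ satisfies
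\begin{equation}\label{eq:RB}
\big\|\,\|R_B\|_{\tr}\big\|_q\le C_qL.
\end{equation}

\begin{lemma}\label{lem:add}
Let $B$ be an arc and let $\varphi$ be admissible.
\begin{enumerate}[(i)]
\item We have $\|\Phi-\Phi_B-\Phi_{B^c}\|_2\le CL^2$. If $\ell\ge1$, and both $|B|$ and the Lipschitz constant of $\varphi$ are at most $e^\ell$, then the bound $C\ell^2$ holds.
\item For $y\ge1/N$,
\[
\E\|P_BGP_{B^c}\|_{\tr}\le CL^2/y,\qquad \E\|P_B(G^3-G_B^3)P_B\|_{\tr}\le CL^2/y^3.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_B$ and $P'=P_{B^c}$. Then
\[
H_B-PHP=[Q,P]DPQ+PQD[P,Q],
\]
and the same identity holds for $B^c$ and $P'$. Truncate the series of Lemma \ref{lem:comm} at $k=C\ell$. This shows that each of the matrices
\[
H_B-PHP,\qquad H_{B^c}-P'HP',\qquad H-(PHP+P'HP')
\]
equals $V_1+V_2$, where $V_1,V_2$ are Hermitian, $\operatorname{rank}V_1\le C\ell^2$ and $\|\,\|V_2\|_{\tr}\|_2\le Ce^{-\ell}$.

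By interlacing and Lidskii's inequality, such a perturbation changes $\Tr\varphi(\cdot)$ by at most
\[
\operatorname{rank}(V_1)\,\|\varphi\|_{\mathrm{TV}}+\|V_2\|_{\tr}\|\varphi\|_{\mathrm{Lip}}.
\]
Since $\varphi(0)=0$, we have $\Tr\varphi(PHP+P'HP')=\Tr\varphi(PHP)+\Tr\varphi(P'HP')$. This proves (i) for Lipschitz $\varphi$.

For general $\varphi$, mollify it on the scale $N^{-10}$. Each of the three statistics changes by at most $CN$, and by at most $CN^{-9}$ in mean, by Lemma \ref{lem:Wegner}. So each changes by at most $CN^{-4}$ in $L^2$. Now take $\ell=CL$.

For (ii), take $\ell=CL$ again. For $k=1,3$, the perturbation changes the $k$th power of a resolvent by at most $C(y^{-k}\operatorname{rank}V_1+y^{-k-1}\|V_2\|_{\tr})$ in trace norm. The resolvent of $PHP+P'HP'$ commutes with $P$, and it agrees with the resolvent of $PHP$ on the range of $P$. Both bounds follow.
\end{proof}

We use the Efron--Stein inequality in the following form. If $Y$ is a function of independent blocks of variables, and $Y_B$ does not depend on the block $B$, then $\Var Y\le\sum_B\E|Y-Y_B|^2$.

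\begin{lemma}\label{lem:var}
In the complex case, let $\varphi$ be admissible. For any partition into $k$ arcs,
\begin{equation}\label{eq:blocks}
\Var\Big(\Phi-\sum_B\Phi_B\Big)\le CkL^4.
\end{equation}
If $\varphi$ is supported in an interval of length $\delta\ge L^3/N$, then
\begin{equation}\label{eq:upper}
\Var\Phi\le CN\delta L^2.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:blocks}, use Lemma \ref{lem:add}(i) with $Y_B=\Phi_{B^c}-\sum_{B'\ne B}\Phi_{B'}$. For \eqref{eq:upper}, take arcs of size $L^2/\delta$. The $\Phi_B$ are independent, and $\|\Phi_B\|_2\le CL^2$ by Lemma \ref{lem:Wegner}.
\end{proof}

Let $\Lambda=\{j:0<j<N/2\}$. Its complement differs from $-\Lambda$ by at most two points. Replacing $\xi_j$ by $\bar\xi_{-j}$ for every $j$ conjugates $X$, so it preserves the singular values. Hence Lemma \ref{lem:add}(i) gives, with errors $O(L^2)$ in $\|\cdot\|_2$,
\begin{equation}\label{eq:half}
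\Phi=\begin{cases}2\Phi_\Lambda+O(L^2)&\text{in the real case},\\ \Phi_\Lambda+\Phi_\Lambda'+O(L^2)&\text{in the complex case}.\end{cases}
\end{equation}
Here $\Phi_\Lambda$ has the same law in both cases, and $\Phi_\Lambda'$ is an independent copy of it.

We also need a change of variance. Let $Y$ be a function of $m$ independent standard complex Gaussians, and let $|t|\sqrt m$ be sufficiently small. Then
\begin{equation}\label{eq:tilt}
|\E Y(e^{-t}\xi)-\E Y(\xi)|\le C|t|\sqrt m\,\|Y\|_2.
\end{equation}
This follows from the Cauchy--Schwarz inequality, because the likelihood ratio has second moment $(1-(1-e^{-2t})^2)^{-m}$.

\subsection{Local weights}
Define a measure $w=w_z$ on $\Z_N$ by
\[
w(B)=y\Tr P_B\Gamma=y^2\|P_BG\|_{\HS}^2,\qquad w_j=w(\{j\})>0.
\]

\begin{lemma}\label{lem:weight}
In the complex case, for $x\in\mathcal K$ and every arc $B$,
\begin{equation}\label{eq:weight}
w(B)\le Cy\Big(\sum_{j\in B}|\vartheta_j|+|B|+|\Tr R_B\Gamma|\Big),
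\qquad \|w(B)\|_q\le C_q(L+y|B|).
\end{equation}
\end{lemma}

\begin{proof}
Since $\|(H-x)\Gamma\|\le1/2$, we have $x\Tr P_B\Gamma\le\Tr P_BH\Gamma+|B|$. Substituting $P_BH=H_B+R_B$ gives the first bound.

Changing one $\xi_j$ changes $G$ by a matrix of rank at most $2$ and norm at most $2/y$. So it changes $w(B)$ by at most $4$. As in Lemma \ref{lem:Wegner}, we obtain
\[
\E w(B)^q\le Cy|B|\,\E(w(B)+8)^{q-1}+C\,\E\big[\|R_B\|_{\tr}\,w(B)^{q-1}\big].
\]
Now apply H\"older's inequality and \eqref{eq:RB}.
\end{proof}

\subsection{Two algebraic lemmas}
The first is a form of Crofton's bound on the length of an algebraic curve.

\begin{lemma}\label{lem:curve}
Let $F=A/d$, where $A$ is a polynomial with values in a complex normed space and $d$ is a complex polynomial with no real zeros. Suppose both have degree at most $k$. Then for every vector $u$ and every $t>0$,
\[
\int_{\mathbb R}\|F'(v)\|\,\one\{\|F(v)-u\|\le t\}\,dv\le C_kt.
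\]
\end{lemma}

\begin{proof}
The curve $F-u$ lies in a subspace of real dimension at most $2k+2$. By Auerbach's lemma, this subspace has at most $2k+2$ real functionals $\ell_i$ of norm one with $\|\cdot\|\le\sum_i|\ell_i(\cdot)|$. Each $\ell_i(F-u)$ is a real rational function of degree at most $2k$. Unless it is constant, it takes each value at most $2k$ times. So its variation over the set where its modulus is at most $t$ is at most $4kt$.
\end{proof}

For an array $(x_{ab})$ and a set $S$ of at least two indices, define the \emph{cycle sum}
\[
c_S(x)=\sum_\sigma\prod_{a\in S}x_{a\sigma(a)}.
\]
Here $\sigma$ runs over the permutations of $S$ that consist of a single cycle.

\begin{lemma}\label{lem:path}
There is an integer $k\ge2$ with the following property. Let $x_{ab}$ and $d_{ab}$, for $0\le a,b\le9$, be complex numbers of modulus at most $1$, with $d_{aa}=0$. If the matrix $(d_{ab}x_{ab})$ has rank at most $8$, then
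\[
\prod_{a=0}^8|d_{a,a+1}x_{a,a+1}|\le C\Big(\sum_S|c_S(x)|\Big)^{1/k}.
\]
\end{lemma}

\begin{proof}
Regard the off-diagonal entries as complex variables. Let $\Pi=\prod_{a=0}^8d_{a,a+1}x_{a,a+1}$. Let $\Delta$ be the minor of $(d_{ab}x_{ab})$ with rows $0,\dots,8$ and columns $1,\dots,9$.

Suppose that $\Delta$ and all the $c_S$ vanish. Draw an edge from $a$ to $b\neq a$ when $x_{ab}\ne0$. A shortest directed cycle would have no chords, so it would give the only non-zero term in the cycle sum of its vertex set. The graph is therefore acyclic.

If $\Pi\ne0$, the graph contains the path $0\to1\to\dots\to9$. Acyclicity then gives $x_{ab}=0$ for $a>b$. So the minor is triangular and $\Delta=\Pi$, a contradiction. Thus $\Pi$ vanishes at every common zero of $\Delta$ and the $c_S$.

By Hilbert's Nullstellensatz, some power $\Pi^k$ lies in the ideal generated by these polynomials. The polynomial coefficients in this representation are bounded on the unit polydisc, which proves the lemma.
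\end{proof}

\section{Toeplitz matrices with complex entries}\label{sec:complex}

In this section we are in the complex case. It is convenient to use the variable $u=\log s$, in which multiplying all the $\xi_j$ by a positive constant acts as a translation.

\subsection{Limiting density}
Let $\nu_n=N^{-1}\E\sum_i\delta_{\log s_i}$, where the sum is over the non-zero singular values. By \cite{BGS} and \eqref{eq:half}, $\nu_n$ converges vaguely to a measure $\nu$. The image of $(1+\lambda)\nu$ under $u\mapsto(1+\lambda)e^{2u}$ is the restriction of $\mu_\lambda$ to $(0,\infty)$.

\begin{proposition}\label{prop:density}
The measure $\nu$ has a continuous density $\varrho$. Suppose $u_n\to u$, $\eta\to0$ and $N\eta\ge2\log^3(1/\eta)$. If the functions $\psi_n$ are supported in $[u_n-\eta,u_n+\eta]$ and have uniformly bounded total variation, then
\[
\int\psi_n\,d\nu_n=\varrho(u)\int\psi_n+o(\eta).
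\]
\end{proposition}

\begin{proof}
All estimates are uniform for $u$ in a compact set. Put $\ell=\log(1/\eta)$. Let $\psi$ be supported in $[u-\eta,u+\eta]$, with total variation $O(1)$. We first claim that
\begin{equation}\label{eq:shift}
\Big|\int\psi(\cdot-t)\,d\nu_n-\int\psi\,d\nu_n\Big|\le C\eta/\ell\qquad\text{for }|t|\le\eta^{2/3}.
\end{equation}
By Lemma \ref{lem:Wegner}, $\nu_n$ has a locally bounded density, uniformly in $n$. So we may mollify $\psi$ on the scale $\eta^2$ at a cost $O(\eta^2)$.

Take arcs of size $\ell^3/\eta$, and multiply the $\xi_j$ by $e^{-t}$ one arc at a time. By Lemma \ref{lem:add}(i), the step for the arc $B$ changes the mean of $\Phi=\Phi(\psi\circ\log)$ by
\[
\E\Phi_B(e^{-t}\xi)-\E\Phi_B(\xi)+O(\ell^2).
\]
By \eqref{eq:tilt} and Lemma \ref{lem:Wegner}, the difference of expectations is $O(\eta^{1/6}\ell^{9/2})$. There are at most $N\eta/\ell^3$ steps, so \eqref{eq:shift} follows.

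Let $\tau_\eta(v)=\eta^{-1}(1-|v|/\eta)_+$ and $\varrho_n(u,\eta)=\int\tau_\eta(\cdot-u)\,d\nu_n$. Take $\eta'\in[\eta^{4/5},\eta^{2/3}]$, and average \eqref{eq:shift} against $\tau_{\eta'}(t)\,dt$. The function $\psi*\tau_{\eta'}$ differs from $(\int\psi)\,\tau_{\eta'}(\cdot-u)$ by $O(\eta^2/\eta')$ in $L^1$. Hence
\begin{equation}\label{eq:scale}
\int\psi\,d\nu_n=\varrho_n(u,\eta')\int\psi+O(\eta/\ell).
\end{equation}
In particular, $\varrho_n(u,\eta)=\varrho_n(u,\eta')+O(1/\ell)$.

Fix a small $\eta_0$. Any $\eta\le\eta_0^2$ can be written as $\eta_0^{\theta^k}$ with $k$ a positive integer and $\theta\in[5/4,3/2]$. Apply the last estimate to consecutive scales $\eta_0^{\theta^i}$. The errors form a geometric series, so
\[
|\varrho_n(u,\eta)-\varrho_n(u,\eta_0)|\le C/\log(1/\eta_0).
\]
Letting $n\to\infty$ shows that $\nu*\tau_\eta$ is locally uniformly Cauchy as $\eta\to0$. Its limit $\varrho$ is a continuous density of $\nu$. The same inequality gives $\varrho_n(u_n,\eta')\to\varrho(u)$, and \eqref{eq:scale} finishes the proof.
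\end{proof}

For $f$ and $x_0$ as in Theorem \ref{thm:local}, put
\begin{equation}\label{eq:phi}
\varphi(s)=f\Big(\frac{(N/n)s^2-x_0}{\eta}\Big)\one_{\{s>0\}},\qquad \psi(u)=\varphi(e^u),\qquad s_*=\sqrt{x_0n/N}.
\end{equation}
For small $\eta$ and large $n$, the function $\varphi$ is admissible and is supported within $C\eta$ of $s_*$. Moreover,
\begin{equation}\label{eq:integral}
\mathcal A_n(f)=\Phi(\varphi),\qquad \int\psi=\frac{\eta}{2x_0}\Big(\int f+o(1)\Big).
\end{equation}

\subsection{Lower bound on the variance}

\begin{proposition}\label{prop:lower}
In the complex case, let $f$ and $x_0$ be as in Theorem \ref{thm:CLT}. There is a constant $C_1$ such that $\Var\Phi(\varphi)\ge N\eta L^{-C_1}$ for all large $n$ and all $\eta\in[L^{C_1}/n,L^{-C_1}]$.
\end{proposition}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(L^{-b})$ for every fixed $b$. If the proposition is false, there is a subsequence of $n$, with a choice of $\eta$, along which
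\[
\epsilon:=\max\Big\{\frac{\Var\Phi(\varphi)}{N\eta},\ \eta,\ \frac1{N\eta}\Big\}
\]
is negligible. We work along this subsequence. Put
\[
M=\epsilon^{-1/100},\qquad h=M\eta,\qquad F=F_z=y^2\Tr G(z)^2.
\]
Then $1/M$, $Mh$ and $1/(Nh)$ are negligible. In Steps 1--3, the estimates are uniform, for each fixed $b$, over
\begin{equation}\label{eq:domain}
|x-s_*|\le L^bh,\qquad h\le y\le L^bh.
\end{equation}

\vskip3pt
\noindent\textbf{Step 1: $\Var F/(Ny)$ is negligible.}
We first show that the variance stays small when the test function is dilated. Let $\varphi_t(s)=\varphi(e^{-t}s)$ with $|t|\le CMh$. Take arcs of size $R/\eta$, where $R=\epsilon^{-1/10}$. Apply \eqref{eq:tilt} to $(\Phi_B-\E\Phi_B)^2$ and use Lemma \ref{lem:Wegner}. This gives
\[
\Var\Phi_B(\varphi_t)\le\Var\Phi_B(\varphi)+CM^2(R\eta)^{1/2}R^2.
\]
Sum over the arcs, and apply \eqref{eq:blocks} to both $\varphi$ and $\varphi_t$. We obtain
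\begin{equation}\label{eq:dilate}
\frac{\Var\Phi(\varphi_t)}{N\eta}\le C\Big(\epsilon+\frac{L^4}{R}+M^2R^{3/2}\eta^{1/2}\Big)\le CL^4\epsilon^{1/10}.
\end{equation}

Up to a constant, $F$ is the linear statistic of the singular values with test function $y^2(s-z)^{-2}+y^2(s+z)^{-2}$. Use a smooth partition of unity to split this function into three kinds of pieces:
\begin{itemize}
\item a central piece, supported in $|s-s_*|\le2Mh$;
\item dyadic pieces with $|s-s_*|\asymp d$, for $Mh\le d\le c$;
\item a remainder.
\end{itemize}
The remainder has total variation $O(y^2)$. By interlacing and the Efron--Stein inequality over single coordinates, its variance is $O(Ny^4)$. The dyadic piece at distance $d$ has total variation $O(y^2/d^2)$. By \eqref{eq:upper}, the sum of the dyadic pieces has standard deviation at most $C\sqrt{Ny}\,L\,(y/(Mh))^{3/2}$. Both contributions are small enough.

Let $r_0$ be the central piece, written in the variable $u$. Then $\int|r_0|\le Cy$ and $\int|r_0''|\le C/y$. With $u_*=\log s_*$, put
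\[
r_1(u)=\frac1{\int\psi}\int r_0(u_*+t)\,\psi(u-t)\,dt.
\]
By \eqref{eq:integral}, $|\int\psi|\ge c\eta$. So \eqref{eq:dilate} and Minkowski's inequality bound the variance of the statistic of $r_1$ by
\[
C(y/\eta)^2N\eta L^4\epsilon^{1/10}\le CNy\,ML^{b+4}\epsilon^{1/10}.
\]
The function $r_1-r_0$ is supported in an interval of length $CMh$. Its total variation is at most $C\eta/y\le C/M$. By \eqref{eq:upper}, its statistic has variance at most $CNhL^2/M$. This completes Step 1.

\vskip3pt
\noindent\textbf{Step 2: $\E|\nabla_jF|$ is negligible.}
Here $\nabla_j$ is the gradient in $(\operatorname{Re}\xi_j,\operatorname{Im}\xi_j)$. Its components are linear combinations of two entries of $y^2P_{\{j\}}G^3P_{\{j\}}$. In particular, $|\nabla_jF|\le Cw_j/y$. By cyclic symmetry, $\E|\nabla_jF|$ does not depend on $j$.

Let $R\ge L$ be an arbitrary fixed power of $L$, and let $B$ be an arc with $\lceil R/y\rceil$ points. Put
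\[
F_B=y^2\Tr G_B^2,\qquad \bar F=\E\big[F\,\big|\,(\xi_j)_{j\in B}\big]-\E F.
\]
The variables $\bar F$ defined by disjoint translates of $B$ are orthogonal components of $F-\E F$. So $\E|\bar F|^2\le2|B|N^{-1}\Var F$, which is negligible by Step 1. Lemma \ref{lem:add}(ii) gives
\begin{equation}\label{eq:grad}
\frac1{|B|}\sum_{j\in B}\E|\nabla_j(F-F_B)|\le\frac{CL^2}R.
\end{equation}
By Jensen's inequality, \eqref{eq:grad} also holds with $\bar F$ in place of $F$.

Let $v$ be the real or imaginary part of $\xi_j$, where $j\in B$, and fix all the other variables. The dependence of $H_B$ on $v$ is affine of rank at most $2$. By the Woodbury formula, $G_B$ is a quotient of polynomials in $v$ of degree at most $2$, and the scalar denominator has no real zeros. So Lemma \ref{lem:curve} applies to $F_B$. Also, $F_B$ has oscillation $O(1)$ in $v$, and hence $\int|\partial_vF_B|\,dv\le C$.

Put $t=R^{-1/2}$, and define $a>0$ by $e^{-a^2}=t$. Let $V$ be the total variation of $\bar F-F_B$ on $[-a,a]$. On the part of this interval where $|\bar F|\le t$, the values of $F_B$ lie in a disc of radius $2t+V$. The density of $v$ is $\pi^{-1/2}e^{-v^2}$. Therefore, treating $|v|\le a$ and $|v|>a$ separately,
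\[
\E\big[|\partial_vF_B|\one\{|\bar F|\le t\}\big]\le C(t+\E V)\le Ct+Ct^{-1}\E|\partial_v(\bar F-F_B)|.
\]
Average this over $j\in B$ and use both forms of \eqref{eq:grad}. On the event $|\bar F|>t$, use $|B|^{-1}\sum_{j\in B}|\nabla_jF|\le Cw(B)/R$ and Lemma \ref{lem:weight}. We obtain
\[
\E|\nabla_jF|\le CL^2R^{-1/2}+Ct^{-1}\|\bar F\|_2.
\]
The last term is negligible, and the power $R$ is arbitrary. This completes Step 2.

\vskip3pt
\noindent\textbf{Step 3: cycle sums are negligible.}
From now on, fix a partition into arcs of size $R_0/h$, where $R_0=L^{20}$, and let $B$ be one of these arcs. Let
\[
g=T^*(TT^*-z^2)^{-1}
\]
be the lower left block of $G$. Write $\partial_j$ for the Wirtinger derivative $\partial/\partial\xi_j$. Then $\partial_j\log\det(H-z)=g_{jj}$ and $\partial_kg_{ij}=-g_{ik}g_{kj}$. By induction, for $m\ge2$,
\[
\mathcal C_m(j_1,\dots,j_m):=\partial_{j_1}\cdots\partial_{j_m}\log\det(H-z)=(-1)^{m-1}c_{\{1,\dots,m\}}\big((g_{j_aj_b})\big).
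\]
Write $\|\cdot\|_B$ for the $\ell^1$ norm over $B^m$. We claim that for each fixed $m\ge2$,
\begin{equation}\label{eq:cycles}
\E Z_m\ \text{ is negligible, where }\ Z_m=h^m\|\mathcal C_m(x+\ii h)\|_B.
\end{equation}

Note that $\partial_y^2\log\det(H-z)=y^{-2}F$. For nonnegative matrices, the trace of a product of at least two factors is at most the product of their Hilbert--Schmidt norms. Moreover, $\|P_BG^kP_B\|_{\HS}\le y^{-k}w(B)^{1/2}$. Consequently,
\begin{equation}\label{eq:apriori}
y^{m+k}\|\partial_y^k\mathcal C_m\|_B\le C_m\,w(B)^{m/2}\qquad(m\ge2,\ k=0,1,2).
\end{equation}

For $m\ge1$, let $\mathbf F_m=(y^m\partial_{j_1}\cdots\partial_{j_m}F)_{(j_1,\dots,j_m)\in B^m}$ and $Y_m=\|\mathbf F_m\|_B$. By Step 2, $\E Y_1$ is negligible. The entries of $\mathbf F_m$ are homogeneous polynomials of degree $m+2$ in the entries of $G$. So as a function of $\operatorname{Re}\xi_k$ or $\operatorname{Im}\xi_k$, the vector $\mathbf F_m$ is a rational curve in $\ell^1(B^m)$ of degree at most $2m+4$.

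We have $Y_{m+1}=y\sum_{k\in B}\|\partial_k\mathbf F_m\|_B$. Lemma \ref{lem:curve}, applied on the event $Y_m\le t$, gives
\[
\E Y_{m+1}\le C_my|B|\,t+\|Y_{m+1}\|_2\,(\E Y_m/t)^{1/2}\qquad\text{for every }t>0.
\]
By \eqref{eq:apriori} and Lemma \ref{lem:weight}, both $y|B|$ and $\|Y_{m+1}\|_2$ are bounded by powers of $L$. Taking $t=(\E Y_m)^{1/3}$ shows by induction that every $\E Y_m$ is negligible.

Let $A\ge R_0$ be an arbitrary fixed power of $L$. Taylor's formula in $y$ reads
\begin{equation}\label{eq:Taylor}
\mathcal C_m(h)=\mathcal C_m(Ah)-(A-1)h\,\partial_y\mathcal C_m(Ah)+\int_h^{Ah}(y-h)\,\partial_y^2\mathcal C_m(y)\,dy.
\end{equation}
We have $\|\partial_y^2\mathcal C_m\|_B=y^{-m-2}Y_m$, so the integral makes a negligible contribution to $\E Z_m$. By \eqref{eq:apriori} and Lemma \ref{lem:weight}, the other two terms contribute at most $C_mA^{-m}(AR_0)^{m/2}\le C_mR_0/A$. Since $A$ is arbitrary, \eqref{eq:cycles} follows.

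\vskip3pt
\noindent\textbf{Step 4: the weights do not concentrate on short arcs.}
Let $U\ge R_0$ be a fixed power of $L$, to be chosen in Step 5. For the rest of the proof, $x$ is uniform on $[s_*-U^2h,s_*+U^2h]$ and independent of $\xi$, and $z=x+\ii h$. Expectations include the average over $x$. The event $\|\xi\|_\infty>L$ has probability at most $Ne^{-L^2}$, so it may be ignored in the estimates below. Put
\[
\kappa=\sum_{j,k\in B,\ |j-k|\le1/(Uh)}w_jw_k.
\]
We claim that
\begin{equation}\label{eq:kappa}
\E\sqrt\kappa\le CL^2R_0U^{-1/2}.
\end{equation}

Regard $\vartheta_j=\operatorname{Im}\Tr H_{\{j\}}G$ as a function of $y$. It is the derivative of $\operatorname{Im}\log\det(H-z)$ under dilation of $\xi_j$. Thus
\[
|\vartheta_j|+y|\partial_y\vartheta_j|\le C|\xi_j|\,w_j/y,\qquad |\partial_y^2\vartheta_j|\le|\xi_j|\,y^{-2}|\nabla_jF|.
\]
Let $w'$ be the weight at $x+\ii Uh$. Taylor's formula as in \eqref{eq:Taylor}, with $A=U$, gives
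\[
h|\vartheta_j(h)|\le CL\big(w_j'/U+h\varepsilon_j\big),\qquad \varepsilon_j=\int_h^{Uh}|\nabla_jF|\,\frac{dy}y.
\]
By Step 2, $\E\varepsilon_j$ is negligible.

Split $B$ into $O(UR_0)$ arcs $J$ of size $1/(Uh)$. The first bound in \eqref{eq:weight} yields
\[
w(J)\le\frac{CL(w'(J)+1)}U+CLh\sum_{j\in J}\varepsilon_j+Ch|\Tr R_J\Gamma|.
\]
By the second bound in \eqref{eq:weight}, the first term has $L^2$ norm at most $CL^2/U$. The second term, summed over $J$, has negligible mean.

For the third term, note that $\int_{\mathbb R}\Gamma\,dx=\pi I$ and that $R_J$ does not depend on $x$. The singular value decomposition of $R_J$ and the Cauchy--Schwarz inequality give $\int|\Tr R_J\Gamma|\,dx\le\pi\|R_J\|_{\tr}$. So by \eqref{eq:RB}, the third term has mean at most $CL/U^2$.

Finally, $\kappa\le3\sum_Jw(J)^2$. Combine the first terms in $\ell^2$ over $J$, and the others in $\ell^1$. This proves \eqref{eq:kappa}.

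\vskip3pt
\noindent\textbf{Step 5: long paths have small weight.}
Put $\hat g_{jk}=h\,g_{jk}/\sqrt{w_jw_k}$. By the definition of $w$,
\begin{equation}\label{eq:row}
\sum_kw_k|\hat g_{jk}|^2\le1\qquad\text{for every }j.
\end{equation}
Let $\mathfrak m$ be the product measure $w^{\otimes10}$ on $B^{10}$, and let $W=w(B)$. Define
\[
\Pi(j_0,\dots,j_9)=\prod_{a=0}^8|\hat g_{j_aj_{a+1}}|,\qquad \mathcal P_B=\int\Pi\,d\mathfrak m.
\]
Summing successively over $j_9,\dots,j_1$ and using \eqref{eq:row} gives $\int\Pi^2d\mathfrak m\le W$.

Call a tuple \emph{bad} if $|\hat g_{j_aj_b}|>U$ for some $a\ne b$, or if $|j_a-j_{a+1}|\le1/(Uh)$ for some $a$. By \eqref{eq:row}, the bad tuples have measure at most $C(W^9U^{-2}+W^8\kappa)$. We use the Cauchy--Schwarz inequality and $\kappa\le W^2$. It follows that they contribute at most $CW^5(U^{-1}+\kappa^{1/4})$ to $\mathcal P_B$.

For every other tuple, apply Lemma \ref{lem:path} with
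\[
x_{ab}=\hat g_{j_aj_b}/U\ \ (a\ne b),\qquad x_{aa}=0,\qquad d_{ab}=\frac{N}{2\pi|B|}\big(\omega^{j_a}-\omega^{j_b}\big).
\]
The rank condition holds by Lemma \ref{lem:comm}, and $|d_{a,a+1}|\ge c/(UR_0)$. Hence
\[
\Pi\le C(U^2R_0)^9\Big(\sum_S\big|c_S\big((\hat g_{j_aj_b})\big)\big|\Big)^{1/k}.
\]
The integral of $|c_S((\hat g_{j_aj_b}))|$ against $\mathfrak m$ equals $W^{10-|S|}Z_{|S|}$. By H\"older's inequality,
\[
\mathcal P_B\le CW^5(U^{-1}+\kappa^{1/4})+C(U^2R_0)^9(1+W)^{10}\Big(\sum_{m=2}^{10}Z_m\Big)^{1/k}.
\]
By Lemma \ref{lem:weight}, $\|W\|_q\le C_qR_0$. So \eqref{eq:cycles} shows that the last term has negligible mean. By \eqref{eq:kappa}, the first term has mean at most $CLR_0^6U^{-1/4}$. We now choose $U=L^{500}$. Then for large $n$,
\begin{equation}\label{eq:paths}
\E\mathcal P_B\le1\qquad\text{for every arc $B$ of the partition.}
\end{equation}

\vskip3pt
\noindent\textbf{Step 6: the contradiction.}
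Let $T=\sum_is_iu_iv_i^*$ be a singular value decomposition. Since $g=Q_pgQ_n$, we have
\[
\mathcal M:=(g\diag(\xi))^8g=(gT)^8g=\sum_i\frac{s_i^{17}}{(s_i^2-z^2)^9}\,v_iu_i^*.
\]
Let $\mathcal N$ be the number of singular values in $[x-h,x+h]$. The formula gives $h^{18}\|\mathcal M\|_{\HS}^2\ge c\,\mathcal N$.

Suppose that $\|\xi\|_\infty\le L$. Then $s_i\le L$, and the $i$th coefficient in $\mathcal M$ has modulus at most $L^8h^{-7}|s_i-z|^{-2}$. Also,
\[
w_j\ge\frac12\sum_i\frac{h^2\,(|u_i(j)|^2+|v_i(j)|^2)}{|s_i-z|^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:M}
|\mathcal M_{jk}|\le2L^8h^{-9}\sqrt{w_jw_k}.
\end{equation}

Let $g^\circ$ be the block diagonal part of $g$ with respect to the partition, and put $\mathcal M^\circ=(g^\circ\diag(\xi))^8g^\circ$. Both $g$ and $g^\circ$ have norm at most $1/h$. Hence
\[
\|\mathcal M-\mathcal M^\circ\|_{\HS}^2\le CL^{16}h^{-16}\sum_B\|P_BGP_{B^c}\|_{\HS}^2.
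\]
Expanding $\mathcal M^\circ$ as a sum over paths and using \eqref{eq:M} gives
\[
|\Tr\mathcal M^*\mathcal M^\circ|\le2L^{16}h^{-18}\sum_B\mathcal P_B.
\]
We also have $\|\mathcal M\|_{\HS}^2\le2|\Tr\mathcal M^*\mathcal M^\circ|+\|\mathcal M-\mathcal M^\circ\|_{\HS}^2$, and $\|P_BGP_{B^c}\|_{\HS}^2\le h^{-1}\|P_BGP_{B^c}\|_{\tr}$. Therefore
\[
\mathcal N\le CL^{16}\sum_B\big(\mathcal P_B+h\|P_BGP_{B^c}\|_{\tr}\big).
\]
There are at most $Nh/R_0$ arcs. By \eqref{eq:paths} and Lemma \ref{lem:add}(ii),
\[
\E\mathcal N\le CL^{18}Nh/R_0+o(1)=o(Nh).
\]
But $\rho_\lambda(x_0)>0$, so Proposition \ref{prop:density} gives $\E\mathcal N\ge cNh$. This contradiction proves the proposition.
\end{proof}

\section{Fluctuations for real, complex and Hankel matrices}\label{sec:fluct}

Let $\varphi$ be as in \eqref{eq:phi}. Write $\sigma_{\mathbb R}$ and $\sigma_{\mathbb C}$ for the standard deviation of $\Phi(\varphi)$ in the real and complex cases, and $\sigma_\Lambda$ for that of $\Phi_\Lambda(\varphi)$. By \eqref{eq:half}, the real and complex means differ by $O(L^2)$, and
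\begin{equation}\label{eq:sigmas}
\sigma_{\mathbb R}=2\sigma_\Lambda+O(L^2),\qquad \sigma_{\mathbb C}=\sqrt2\,\sigma_\Lambda+O(L^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Proposition \ref{prop:density}, the density of $\mu_\lambda$ at $x=(1+\lambda)e^{2u}$ is $(1+\lambda)\varrho(u)/(2x)$, which is continuous. In the complex case, the formula for the mean follows from that proposition and \eqref{eq:integral}. The bound on the variance is \eqref{eq:upper}. Since $n\eta\ge L^4$, both statements pass to the real case by the comparison above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Let $C_1\ge1$ be as in Proposition \ref{prop:lower}. Put $C_0=5C_1+16$ and $K=N\eta$, so that $K\ge L^{C_0}$. By that proposition and \eqref{eq:sigmas},
\[
\sigma_\Lambda^2\ge cKL^{-C_1},\qquad L^2=o(\sigma_\Lambda).
\]
This proves \eqref{eq:lower} in both cases, and it shows that $\sigma_{\mathbb R}^2/\sigma_{\mathbb C}^2\to2$.

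By \eqref{eq:half}, it remains to prove the CLT for $\Phi_\Lambda$. Partition $\Lambda$ into arcs of size $R/\eta$, where $R=L^{C_1+5}$. Apply \eqref{eq:blocks} with $\xi_j$ set to zero outside $\Lambda$. This gives
\[
\Var\Big(\Phi_\Lambda-\sum_B\Phi_B\Big)\le CKL^4/R=o(\sigma_\Lambda^2).
\]
The $\Phi_B$ are independent, and $\|\Phi_B\|_4\le CR$ by Lemma \ref{lem:Wegner}. Hence
\[
\sigma_\Lambda^{-4}\sum_B\E|\Phi_B-\E\Phi_B|^4\le\frac{CR^3L^{2C_1}}K\le\frac CL.
\]
Lyapunov's central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Hankel}]
Let $\mathcal N_\pm$ count the eigenvalues of the symmetric Hankel matrix in $\pm[x_0,x_0+\eta]$. The two counts have the same law, because the inputs are symmetric. Hence $\Var\mathcal N_+\ge\frac14\Var(\mathcal N_++\mathcal N_-)$. The sum counts the eigenvalues of the square of the matrix in $[x_0^2,(x_0+\eta)^2]$. Apply \eqref{eq:lower} with $p=n$ and $f=\one_{[0,1]}$, and increase $C_0$ by one.
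\end{proof}

\end{document}
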